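\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{a4wide,amssymb,amsmath,amsthm,mathrsfs,enumerate}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}\newcommand{\Cm}{\mathbf{C}}
\newcommand{\X}{\boldsymbol{X}}\newcommand{\Y}{\boldsymbol{Y}}\newcommand{\Lb}{\boldsymbol{L}}
\newcommand{\bU}{\boldsymbol{U}}\newcommand{\bb}{\boldsymbol{b}}\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\dd}{\mathrm{d}}\newcommand{\ee}{\mathrm{e}}\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}\newcommand{\cc}{\mathsf{c}}\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
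\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title[Minimax estimation of the L\'evy density of MCARMA processes]{The minimax exponent for estimating a gamma-type driving L\'evy density of multivariate CARMA processes at a fixed sampling frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider nonparametric estimation of the L\'evy density of the noise driving a $d$-dimensional CARMA$(p,q)$ process, $pd\geq2$, from observations at times $0,h,\ldots,Nh$ with $h$ fixed. The coefficients are known and satisfy a generic non-degeneracy condition. The noise has independent pure-jump components of gamma type with total small-jump activity $a>0$. For H\"older smoothness $s\geq3/2$ and every sufficiently small $h$, we prove that the pointwise minimax risk is $N^{-s/(2s+1+rah)+o(1)}$. Here $r=p$ if $d\geq3$, $r=p+1$ if $d=2$, and $r=p+2$ if $d=1$, except that $r=6$ for univariate processes of order two. For general state space models, $r$ is an explicit function of the observability indices. Consequently, a fixed sampling frequency suffices to outperform, by a power of $N$, all estimators based on the true unit increments of the noise. For some multivariate models, sampling the CARMA process even gives a faster rate than sampling the noise itself on the same grid.
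\end{abstract}

\maketitle

\section{Introduction}
A $d$-dimensional continuous-time autoregressive moving average (CARMA) process of order $(p,q)$, $p>q$, is the stationary output $\Y$ of the formal linear system
\begin{equation}\label{eq-formal}
\left[\mathrm D^p+A_1\mathrm D^{p-1}+\ldots+A_p\right]\Y(t)=Q(\mathrm D)\,\mathrm D\Lb(t),\qquad \mathrm D=\dd/\dd t,
\end{equation}
where $Q$ is a matrix polynomial of degree $q$ and $\Lb$ is an $m$-dimensional L\'evy process. The Gaussian model goes back to \cite{Doob}, the L\'evy-driven one to \cite{Br01}, and its multivariate form to \cite{MS}. The coefficients can be estimated from second-order properties, under equidistant \cite{SS} as well as renewal sampling \cite{BFS}. The distribution of $\Lb$ is less accessible, because its increments are not functions of the samples.

Brockwell and Schlemm \cite{BS}, extending \cite{BDY}, reconstruct the unit increments of $\Lb$ approximately and fit a parametric model to them; see also \cite{FF}. Their estimator matches the one based on the true increments if the sampling interval $h$ tends to zero fast enough. They raise two further questions: whether good estimators exist without high-frequency sampling, and how nonparametric estimation of the driving process behaves.

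In this paper we answer the two questions jointly for noise of gamma type, which is the kind used in the examples of \cite{BDY,BS}. The components of $\Lb$ are independent sums of jumps, and the $l$th one has about $a_l\log(1/\eps)$ jumps larger than $\eps$ per unit time. Put $a=a_1+\ldots+a_m$. As in \cite{BS}, the coefficients are known. We assume that $pd\geq2$, that each component of the noise excites the whole state, and that different components enter in different directions. We estimate the L\'evy density of one component at a point near which it has H\"older smoothness $s\geq3/2$. Our main result, Theorem~\ref{thm-main} with Corollary~\ref{cor-carma}, shows that for every sufficiently small fixed $h$ the minimax risk is
\begin{equation}\label{eq-rate}
N^{-\frac{s}{2s+1+rah}+o(1)},\qquad
r=\begin{cases}6,&d=1,\ p=2,\\ p+2,&d=1,\ p\geq3,\\ p+1,&d=2,\\ p,&d\geq3.\end{cases}
\end{equation}
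Here ``sufficiently small'' means that sampling creates no algebraic degeneracy and that $ah$ is below an explicit bound, which is never less than $1/(7p)$. No minimum-phase condition is needed, and $m$ may exceed $d$.

If $\Lb$ itself is observed with spacing $\Delta$, then $rah$ is replaced by $2a_1\Delta$. For scalar noise, sampling $\Y$ with spacing $h$ therefore gives the same exponent as sampling $\Lb$ with spacing $rh/2$. So the true unit increments, which are the benchmark in \cite{BS}, are beaten at a fixed frequency. If $m=1$ and $r=1$, even the increments of $\Lb$ on the observation grid are beaten.

The mechanism behind \eqref{eq-rate} is as follows. Apart from one large jump, a sampling interval is free of jumps larger than $\eps$ with probability about $\eps^{ah}$; call it quiet in this case. Finite filters turn the samples into linear functionals of the noise on a few consecutive intervals. If these intervals are quiet, two functionals determine the time and the size of the large jump to accuracy $\eps$. The statistician cannot tell that they were quiet, however, and so their probability enters the information squared, as it does for direct observations. A third functional makes the event recognizable, because the data then lie close to a surface, and the probability enters only once. If $r_k$ intervals are needed to accommodate $k$ overlapping functionals, this suggests $r=\min\{2r_2,r_3\}$. We prove that this value is attained and cannot be improved.

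For directly observed L\'evy processes, low-frequency estimation is a deconvolution problem, for which we refer to \cite{NR,CGC,Kappus}. From this literature we borrow the ratio of empirical characteristic functions, with the truncation of \cite{Neumann}. A consistent estimator for Ornstein--Uhlenbeck processes is given in \cite{JMV}. The work closest to ours is \cite{BPW}, on moving averages with a known kernel, and \cite{BOP}, which obtains minimax rates for a particular family of kernels. These three papers work with the one-dimensional marginal distribution, whereas our estimator depends on the singularities of a joint distribution. Filters that make a sampled CARMA process finitely dependent are classical \cite{BL}, and reading off the time and size of an isolated impulse from a few samples is familiar in sampling theory \cite{DVB}. We are not aware of an earlier determination of the exponent \eqref{eq-rate} in any case.

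Some questions remain. Our upper and lower bounds differ by a factor $N^{o(1)}$. For large $ah$ we show that the rate is still polynomial, but we do not identify its exponent. Unknown coefficients, Brownian components and the scalar Ornstein--Uhlenbeck process are not treated.

\subsection{Outline of the paper}
Section~\ref{sec-levy} introduces the class of driving processes. In Section~\ref{sec-filter} we construct the finite filters and define $r$. Section~\ref{sec-upper} contains the estimator and its risk bound, and Section~\ref{sec-lower} the lower bound. They are combined in Section~\ref{sec-main} and compared with direct observation of the noise. Three elementary lemmas are deferred to the appendix.

\subsection{Notation}
We write $|\cdot|$ for Euclidean norms and cardinalities, and $\|\cdot\|_j$ for $L^j$ norms. The constants $c,C>0$ may change from line to line. They may depend on the coefficients, on $h$, on the parameters of the class $\mathscr C$ below and, in the lower bounds, on a number $\eta$. They do not depend on $N$, on the small resolution $\eps$, or on the member of $\mathscr C$. The relation $x\lesssim y$ means $x\leq C|\log\eps|^Cy$. The Fourier transform is normalized by $f(y)=\int\ee^{\ii\langle z,y\rangle}\F f(z)\dd z$. Finally,
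\[
\gamma(\beta)=\frac{s}{2s+1+\beta}.
\]

\section{L\'evy processes of gamma type}\label{sec-levy}
Fix $x_0>0$, $s>0$, $R\geq1$ and $a_1,\ldots,a_m>0$.

\begin{definition}
The class $\mathscr C$ consists of the $m$-dimensional L\'evy processes whose components are independent, equal the sums of their jumps, and have L\'evy densities $\nu_l$ such that the functions $g_l(x)=|x|\nu_l(x)$ satisfy:
\begin{enumerate}[i)]
\item $g_l(x)\leq R\ee^{-|x|/R}$;
\item $|g_l(\pm x)-a_l^\pm|\leq Rx$ for $0<x\leq1$, with some $a_l^\pm\geq0$ such that $\bar a_l:=a_l^++a_l^-\leq a_l$;
\item the $C^s$ H\"older norm of $g_1$ on $[x_0/2,2x_0]$ is at most $R$.
\end{enumerate}
\end{definition}

Examples are gamma and variance gamma processes, and their sums with compound Poisson processes having a smooth, exponentially decaying jump density. The object of estimation is $\nu_1(x_0)$.

By i) and ii), the characteristic exponents $\psi_l$ and the L\'evy measures satisfy
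\begin{equation}\label{eq-activity}
-\operatorname{Re}\psi_l(v)\leq\bar a_l\log(1+|v|)+C,\qquad \int_{|x|>\rho}\nu_l(x)\dd x\geq\bar a_l\log(1/\rho)-C.
\end{equation}
For sums over the jumps $x$ in a fixed bounded time interval, i) and the exponential formula for Poisson processes give
\begin{equation}\label{eq-expmom}
\E\exp\Big(\frac1{2R}\sum|x|\Big)\leq C,\qquad \E\exp\Big(\frac1\delta\sum_{|x|\leq\delta}|x|\Big)\leq C,\quad \delta>0.
\end{equation}

A \emph{site} is a pair $e=(t,l)$ of a time and a component, and $\dd e$ denotes Lebesgue measure times counting measure. The jumps form a Poisson process $\Pi$ of points $(e,x)$ with intensity $\nu_l(x)\dd x\,\dd e$. We shall often use Mecke's formula \cite[Chapter 4]{LP}: for measurable $f\geq0$,
\[
\E\sum_{(e,x)\in\Pi}f(e,x,\Pi)=\iint\E f\big(e,x,\Pi\cup\{(e,x)\}\big)\nu_l(x)\dd x\,\dd e .
\]
Iteration gives the corresponding formula for tuples of distinct jumps.

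\section{Finite filters for sampled multivariate CARMA processes}\label{sec-filter}
We work with the stationary solution of a state space model
\begin{equation}\label{eq-ssm}
\dd\X(t)=\A\X(t)\dd t+\B\,\dd\Lb(t),\qquad\Y(t)=\Cm\X(t),
\end{equation}
where $\X$ has dimension $n\geq2$, the matrix $\Cm$ has rank $d$, and $\B$ has columns $B_1,\ldots,B_m$. Equation \eqref{eq-formal} is interpreted as the case in which $n=pd$, $\A$ is the block companion matrix of the autoregressive polynomial and $\Cm=(I_d,0,\ldots,0)$; see \cite{MS} or \cite[Section 3]{BS}.

\begin{assumption}\label{A1}
The eigenvalues of $\A$ have negative real parts, and for each $l$ the vectors $B_l,\A B_l,\ldots,\A^{n-1}B_l$ span $\R^n$.
\end{assumption}

\begin{assumption}\label{A2}
With $F=\ee^{h\A}$, the pair $(\Cm,F)$ is observable, that is, $\Cm F^jv=0$ for all $j\geq0$ implies $v=0$. For $|t|\leq h$, the vector $\ee^{t\A}B_1$ is parallel to $B_l$ only if $l=1$ and $t=0$.
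\end{assumption}

The \emph{observability indices} $1\leq\kappa_1\leq\ldots\leq\kappa_d$ of $(\Cm,F)$ are obtained as follows \cite[Chapter 6]{Kailath}. Go through the rows of $\Cm,\Cm F,\Cm F^2,\ldots$ in order and discard those that depend linearly on their predecessors. From each row $v^T$ of $\Cm$ a chain $v^T,v^TF,\ldots,v^TF^{\kappa-1}$ survives. The $\kappa_i$ are the lengths of these chains, and their sum is $n$.

\begin{definition}\label{def-r}
Arrange the $n$ numbers $\kappa_i+j$, $1\leq i\leq d$, $0\leq j<\kappa_i$, in increasing order, with repetitions, as $r_1\leq r_2\leq\ldots\leq r_n$. Put $r_3=\infty$ if $n=2$, and
\[
r=\min\{2r_2,r_3\},\qquad \alpha=h(a_1+\ldots+a_m).
\]
\end{definition}

Until the end of Section~\ref{sec-lower} we impose Assumptions~\ref{A1} and~\ref{A2} and measure time in units of $h$. This multiplies $\A$, $\nu_l$ and $a_l$ by $h$, changes $R$ by a constant factor, and leaves $\alpha$ unchanged. Thus $h=1$. \emph{Interval $j$} means $(j-1,j]$. To $\xi=(i,j)\in\{1,\ldots,d\}\times\Z$ we attach the \emph{block} $I_\xi=\{j+1,\ldots,j+\kappa_i\}$, and we call $\xi$ \emph{active} on the intervals in $I_\xi$. Exactly $n$ indices are active on each interval.

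Let $\mathscr E$ be the $n$-dimensional space of real solutions of $\det(\mathrm DI_n+\A)f=0$. Its non-zero elements are analytic and have no zero of order $n$ or more. Since $\A$ is invertible, differentiation is a bijection of $\mathscr E$.

\begin{lemma}\label{lem-filter}
For $\xi=(i,j)$ there is a linear combination $U_\xi$ of the coordinates of $\Y(j),\ldots,\Y(j+\kappa_i)$, with coefficients independent of $j$, such that the following hold.
\begin{enumerate}[i)]
\item $U_\xi=\sum_{(e,x)\in\Pi}x\,b_\xi(e)$, where $b_\xi$ vanishes outside the intervals in $I_\xi$.
\item On interval $j$ the vector of the $n$ active kernels is $\mathbf M\ee^{(j-t)\A}B_l$ with $\mathbf M$ invertible. In particular, for each $l$ these kernels form a basis of $\mathscr E$.
\item The contribution of the jumps in a bounded time interval to $(\Y(j))_{j\in\Z}$ is a linear function of their contribution to $(U_\xi)_\xi$.
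\end{enumerate}
\end{lemma}

\begin{proof}
The first discarded row of the $i$th chain gives a relation $\sum_{u=0}^{\kappa_i}D_{iu}\Cm F^u=0$ with row vectors $D_{iu}$. The vectors $D_{i\kappa_i}$, $1\leq i\leq d$, are linearly independent, since in a suitable order they form a unit triangular matrix. With $Z_j=\int_{j-1}^j\ee^{(j-t)\A}\B\,\dd\Lb(t)$ we have $\X(j)=F\X(j-1)+Z_j$, and hence
\[
U_{(i,j)}:=\sum_{u=0}^{\kappa_i}D_{iu}\Y(j+u)=\sum_{u=1}^{\kappa_i}M_{iu}Z_{j+u},\qquad M_{iu}=\sum_{u'=u}^{\kappa_i}D_{iu'}\Cm F^{u'-u}.
\]
This proves i). Suppose that a sequence in $\R^d$ vanishes for large negative indices and is annihilated by all $d$ filters. By the independence of the $D_{i\kappa_i}$ and induction, it vanishes identically, which gives iii). If $M_{iu}v=0$ for all $i,u$, then $\Cm F^jv1_{\{j\geq0\}}$ is such a sequence, so $v=0$. Thus the matrix $\mathbf M$ with rows $M_{iu}$ is invertible, and ii) follows from Assumption~\ref{A1}.
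\end{proof}

\begin{lemma}\label{lem-blocks}
\begin{enumerate}[i)]
\item For $k\leq\min\{3,n\}$, the least possible size of the union of the blocks of $k$ distinct indices active on a common interval is $r_k$.
\item Either $r\in\{r_2,r_2+1\}$, or else $\kappa_1=2$, $r_2=3$, $r\in\{5,6\}$ and $\kappa_i\geq r$ for all $i\geq2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $k_i$ of the indices have first entry $i$. Then $k_i\leq\kappa_i$, and if $k_i\geq1$ the union has size at least $\kappa_i+k_i-1$. So at least $k$ of the numbers in Definition~\ref{def-r} do not exceed this size. Conversely, let $k_i$ of the $k$ smallest numbers come from $\kappa_i$. At most one $k_i$ exceeds one. For an $i$ with the largest $k_i$, place $k_i$ consecutive blocks in a window of length $r_k$. They have a common element, and each remaining block can be placed in the window so as to contain it.

For ii), suppose that $r\geq r_2+2$, so that $r_2\geq2$ and $r_3\geq r_2+2$. Write $r_2=\kappa_i+j$ with $j\leq1$ and $j<\kappa_i$. As $r_2+1$ is not in the list, $j=\kappa_i-1$. Hence $\kappa_i=2$ and $r_2=3$, and all other indices are at least $r_3\geq r$.
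\end{proof}

\section{Estimation of the L\'evy density from discrete-time observations}\label{sec-upper}
\subsection{Construction of the estimator}
Fix $k\in\{2,3\}$ with $k\leq n$. By Lemma~\ref{lem-blocks} we can number the variables active on interval $0$ as $U_1,\ldots,U_n$ in such a way that $\mathscr W=I_1\cup\ldots\cup I_k$ has $r_k$ elements. If $k=3$, one of the three blocks lies in the union of the other two, and we let this be $I_2$. Put $\bU=(U_1,\ldots,U_k)$ and $\bar\bU=(U_1,\ldots,U_n)$, and define $\bb$ and $\bar\bb$ likewise. Vectors in $\R^n$ are split as $\bar y=(y,y^\circ)$ with $y\in\R^k$. The first $k$ coordinates will be used at resolution $\eps$. The others, if there are any, serve only to locate a jump roughly.

The vector $\bar\bU$ is infinitely divisible, and its L\'evy measure $\mu$ is the image of $\nu_l(x)\dd x\,\dd e$ under $(e,x)\mapsto x\bar\bb(e)$. With $\varphi(\bar z)=\E\ee^{\ii\langle\bar z,\bar\bU\rangle}$ and $\varphi_1(\bar z)=\E U_2\ee^{\ii\langle\bar z,\bar\bU\rangle}$ we have
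\[
\Upsilon(\bar z):=\frac{\varphi_1(\bar z)}{\varphi(\bar z)}=\int y_2\ee^{\ii\langle\bar z,\bar y\rangle}\mu(\dd\bar y).
\]
Put $\beta=r_k\sum_l\bar a_l\leq r_k\alpha$. Since $\log\varphi(\bar z)=\int\psi_l(\langle\bar z,\bar\bb(e)\rangle)\dd e$ and $\bb$ vanishes outside $\mathscr W$, \eqref{eq-activity} gives
\begin{equation}\label{eq-phi}
|\varphi(\bar z)|^{-1}\leq C\eps^{-\beta}(1+\eps|z|)^C(1+|z^\circ|)^C.
\end{equation}

A \emph{piece} is the product of the closure of an interval in $\mathscr W$ with one component $l$. We extend $\bb$ continuously to each piece. The \emph{special sites} of a piece are its end points, the zeros of those $b_i$, $i\leq k$, that are active on it, and the zeros of the Wronskians $b_ib_{j}'-b_{j}b_i'$ of pairs of these. There are finitely many of them by Lemma~\ref{lem-filter}, ii). The \emph{special vectors} are the values of $\bb$ at special sites and the coordinate vectors of $\R^k$.

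Write $\bb(t)=\bb(t,1)$. We choose $t_0\in(-1,0)$ such that
\begin{itemize}
\item $(t_0,1)$ is not special, and $\bb(t_0)$ lies in no proper subspace spanned by special vectors;
\item no coordinate of $\bar\bb(t_0)$ vanishes, and $\bb'(t_0),\bb''(t_0)$ are linearly independent.
\end{itemize}
These conditions exclude only finitely many values. Let $\mathscr O$ be an open ball around $x_0\bb(t_0)$ whose closure meets none of the subspaces just mentioned.

A vector $x\bar\bb(t,l)$ can be close to $x_0\bar\bb(t_0)$ only if $l=1$ and $(x,t)$ is close to $(x_0,t_0)$. Indeed, outside interval $0$ some coordinate of $\bar\bb$ vanishes, and on interval $0$ the claim follows from Assumption~\ref{A2} and compactness.

Near $x_0\bb(t_0)$ we use the smooth coordinates $y=x\bb(t)$ if $k=2$, and $y=x\bb(t)+(0,0,\rho)$ if $k=3$. Take functions $K,\chi,\chi_0\in C_c^\infty(\R)$ with $\int K=\int\chi=\chi_0(0)=1$, such that the moments of $K$ of orders $1,\ldots,\lfloor s\rfloor$ vanish and $\chi$ is supported near $t_0$. Define
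\[
H(y)=\frac{\chi(t)}{\eps\,b_2(t)}K\Big(\frac{x-x_0}\eps\Big)\chi_0\Big(\frac\rho\eps\Big),\qquad\bar H(\bar y)=H(y)H^\circ(y^\circ).
\]
The factor $\chi_0$ is omitted if $k=2$, and $H^\circ\in C_c^\infty$ is a fixed cut-off equal to one near the last $n-k$ coordinates of $x_0\bar\bb(t_0)$. We choose first the support of $H^\circ$ and then that of $\chi$ small enough. Then, for small $\eps$, the support of $H$ lies in a fixed compact subset of $\mathscr O$, Lemma~\ref{lem-tube} applies to the arc $x_0\bb(\operatorname{supp}\chi)$, and by the preceding paragraph
\begin{equation}\label{eq-bias}
\int\Upsilon\,\F\bar H\,\dd\bar z=\int y_2\bar H\,\dd\mu=\int\frac1\eps K\Big(\frac{x-x_0}\eps\Big)g_1(x)\dd x=g_1(x_0)+O(\eps^s).
\end{equation}

The time shifts $\bar\bU_j$ of $\bar\bU$ form a stationary $2n$-dependent sequence. The samples determine $N-O(1)$ consecutive terms, and we write $N$ for their number. Let $\hat\varphi,\hat\varphi_1$ be the empirical versions of $\varphi,\varphi_1$. Our estimator is
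\begin{equation}\label{eq-estimator}
\hat\nu=\frac1{x_0}\operatorname{Re}\int\hat\Upsilon\,\F\bar H\,\dd\bar z,\qquad\hat\Upsilon=\frac{\hat\varphi_1}{\hat\varphi}1_{\{|\hat\varphi|\geq N^{-1/2}\}}.
\end{equation}

\subsection{Bounds for the probabilities of small cubes}
In this subsection $\delta=|\log\eps|^{-3n}$, and all sites belong to intervals in $\mathscr W$. The first lemma says that, if $\beta\leq1$, lying near a flat surface is hardly more likely than having no jump larger than $\eps$.

\begin{lemma}\label{lem-thin}
Let $k=3$ and $\beta\leq1$. Let $\bw$ be a unit vector with $|w_1|,|w_3|\geq u>0$, and let $E\subset\R^3$ be a Borel set such that
\begin{equation}\label{eq-flat}
|\langle\bw,y-y'\rangle|\leq4\eps+\frac{u\delta}{2\sup|\bb|}|y-y'|,\qquad y,y'\in E.
\end{equation}
Then $\Pb(\bU\in E)\lesssim\eps^\beta/u$.
\end{lemma}

\begin{proof}
Call a site good if $|\langle\bw,\bb(e)\rangle|\geq u\delta$. Since $I_1\cup I_3=\mathscr W$, the function $\langle\bw,\bb\rangle$ has supremum norm at least $cu$ on every piece. By Lemma~\ref{lem-sublevel}, i), the other sites have measure $O(|\log\eps|^{-3})$. Let $Z$ be the largest absolute size of a jump at a good site. Then \eqref{eq-activity} gives $\Pb(Z\leq\rho)\leq C\rho^\beta$ for $\rho\geq\eps$.

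For a good site $e$ and any $y$, the set $\{x:y+x\bb(e)\in E\}$ has diameter at most $8\eps/(u\delta)$ by \eqref{eq-flat}. For $\eps\leq\rho\leq1$, Mecke's formula and the bound $\nu_l(x)\leq R/|x|$ therefore yield
\[
\Pb(\bU\in E,\ \rho<Z\leq2\rho)\leq\int_{\text{good}}\int_{|x|>\rho}\Pb(\bU+x\bb(e)\in E,\ Z\leq2\rho)\nu_l(x)\dd x\,\dd e\leq\frac{C\eps\rho^{\beta-1}}{u\delta}\leq\frac{C\eps^\beta}{u\delta}.
\]
In the same way $\Pb(\bU\in E,Z>1)\leq C\eps/(u\delta)$. Summing over $\rho=2^j\eps$ and adding $\Pb(Z\leq\eps)$ proves the claim.
\end{proof}

Put $W=\sum_\Pi|x\,b_2(e)|$, and define a measure on $\R^k$ by $\mathsf M(E)=\E[W(1+W);\bU\in E]$.

\begin{proposition}\label{prop-cubes}
If $k=2$, put $\varpi=1$. If $k=3$, assume that $\beta\leq1$ and put $\varpi=\eps^\beta$. Then $\mathsf M(Q)\lesssim\eps\varpi$ for every cube $Q\subset\R^k$ of side $\eps$, and $\mathsf M(Q)\lesssim\eps^2\varpi$ if $Q$ meets $\mathscr O$.
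\end{proposition}

\begin{proof}
By \eqref{eq-expmom}, the event
\begin{equation}\label{eq-typical}
\sum|x|\leq|\log\eps|^2,\qquad\sum_{|x|\leq\delta}|x|\leq|\log\eps|^{-1}
\end{equation}
fails with probability $O(\eps^6)$. Its complement thus contributes $O(\eps^3)$ to $\mathsf M(Q)$, and on the event itself $W\lesssim1$.

For the first claim it remains to bound $\E[W;\bU\in Q]$. By Mecke's formula,
\[
\E[W;\bU\in Q]=\iint|b_2(e)|\,\Pb(\bU+x\bb(e)\in Q)g_l(x)\dd x\,\dd e\leq C\eps\int_{b_2\neq0}\frac{|b_2(e)|}{|\bb(e)|}\Pb\big(\bU\in Q+\R\bb(e)\big)\dd e .
\]
This suffices if $k=2$. If $k=3$, let $\bw$ be the unit vector in the direction $(b_2,-b_1-b_3,b_2)$, which is orthogonal to $\bb(e)$. Lemma~\ref{lem-thin} applies with $u=c|b_2|/|\bb|$ and shows that the integrand is $\lesssim\eps^\beta$.

For the second claim we bound the probability that \eqref{eq-typical} holds and $\bU\in Q$. Call a jump \emph{large} if $|x|>\delta$; for such sizes $\nu_l(x)\lesssim1$. Call a site \emph{regular} if its distance from the special sites of its piece exceeds $\delta$ and at least two of $b_1,\ldots,b_k$ are active there. One of three cases must occur.

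\emph{Case 1: no large jump has a regular site.} For each large jump, either $\bb(e)$ is within $C\delta$ of a special vector, or it is a multiple of a coordinate vector and $|\bb(e)|\gtrsim1$. By \eqref{eq-typical}, $\bU$ is within $o(1)$ of the span of the special vectors so associated with large jumps. By the choice of $\mathscr O$, this span is $\R^k$. So there are $k$ large jumps with $|\det(\bb(e_1),\ldots,\bb(e_k))|\gtrsim1$. Apply Mecke's formula to these $k$ jumps and integrate over their sizes first. The probability of this case is then seen to be $\lesssim\eps^k\leq\eps^2\varpi$.

\emph{Case 2: a large jump has a regular site with exactly two active kernels $b_i,b_j$.} Between consecutive special sites the ratio $b_i/b_j$ is strictly monotone. Hence $(x,t)\mapsto x(b_i,b_j)$ has bounded multiplicity, and its Jacobian is $\gtrsim1$ in absolute value for large jumps at regular sites. So the set of such $(x,t)$ with $\bU+x\bb\in Q$ has area $\lesssim\eps^2$. By Mecke's formula this settles the case $k=2$. If $k=3$, the set is empty unless the remaining coordinate $U_{i'}$ lies in a given interval $Q'$ of length $\eps$ at distance at least $c$ from zero. Mecke's formula gives
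\[
\Pb(U_{i'}\in Q')\leq C\,\E\Big[\sum_\Pi|x\,b_{i'}(e)|;\,U_{i'}\in Q'\Big]\leq C\eps,
\]
so the probability of this case is $\lesssim\eps^3$.

\emph{Case 3: $k=3$ and a large jump has a regular site with three active kernels.} The coordinates of $\bb\times\bb'$ are, up to sign, the three Wronskians. So at these sites all coordinates of the unit normal of the surface $\{x\bb(e)\}$ exceed some $u\gtrsim1$ in absolute value. Cut this set of sites into short arcs. For one arc and one sign of $x$, the sector $\Sigma=\{x\bb(e)\}$ is a graph over a convex sector of the $(y_1,y_2)$-plane. The gradient of this graph depends on $t$ only, and its derivative in $t$ is $\lesssim1$. We can therefore use $\lesssim1$ arcs and ensure that every set $E=Q-\Sigma$ satisfies \eqref{eq-flat}, with $\bw$ the normal at one point of the arc. Mecke's formula, the area bound of Case 2 and Lemma~\ref{lem-thin} show that each sector contributes $\lesssim\eps^2\Pb(\bU\in Q-\Sigma)\lesssim\eps^{2+\beta}$.
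\end{proof}

\subsection{The risk of the estimator}
\begin{theorem}\label{thm-upper}
Let $s\geq3/2$. If $k=2$, put $\beta^*=2r_2\alpha$. If $k=3$, put $\beta^*=r_3\alpha$ and assume that $\beta^*\leq1$. Then the estimator \eqref{eq-estimator} with $\eps=N^{-1/(2s+1+\beta^*)}$ satisfies, for large $N$,
\[
\sup_{\mathscr C}\|\hat\nu-\nu_1(x_0)\|_2\leq C(\log N)^CN^{-\gamma(\beta^*)}.
\]
\end{theorem}

\begin{proof}
For functions on $\R^k$ and integers $j\geq0$ we use the norms
\[
\|f\|_{(j)}^2=\sum_{|i|\leq j}\eps^{2|i|}\|\partial^if\|_2^2\asymp\int(1+\eps|z|)^{2j}|\F f(z)|^2\dd z.
\]
Each function $\eps^{|i|}\partial^iH$ is $O(\eps^{-1})$ and is supported within distance $C\eps$ of the arc $x_0\bb(\operatorname{supp}\chi)$. Hence
\begin{equation}\label{eq-Hnorm}
\|H\|_{(j)}^2\leq C_j\eps^{k-3}.
\end{equation}

\textbf{Step 1: linearization.} Put $\Xi=\hat\varphi_1-\Upsilon\hat\varphi$, which has mean zero, and let $\Omega=\{|\hat\varphi|\geq N^{-1/2}\}$. Then
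\[
\hat\Upsilon-\Upsilon-\frac\Xi\varphi=\Xi\Big(\frac1{\hat\varphi}-\frac1\varphi\Big)1_\Omega-\Big(\Upsilon+\frac\Xi\varphi\Big)1_{\Omega^c}.
\]
By finite-range dependence, $\Xi$ and $\Xi'=|\hat\varphi-\varphi|+N^{-1/2}$ are $O(N^{-1/2})$ in every $L^j$, $j<\infty$, uniformly in $\bar z$. On $\Omega$ we have $|\varphi/\hat\varphi|\leq N^{1/2}\Xi'$, and on $\Omega^c$ we have $1\leq\Xi'/|\varphi|$. As $\Upsilon$ is bounded, the right-hand side has $L^2$ norm at most $C/(N|\varphi|^2)$. By \eqref{eq-phi}, the Cauchy--Schwarz inequality and \eqref{eq-Hnorm}, its contribution to the error of $\hat\nu$ is at most
\begin{equation}\label{eq-remainder}
\frac CN\int\frac{|\F\bar H|}{|\varphi|^2}\dd\bar z\leq\frac CN\eps^{-2\beta}\eps^{-k/2}\eps^{(k-3)/2}=\frac CN\eps^{-3/2-2\beta}.
\end{equation}

\textbf{Step 2: the linear term.} Define $\bar G$ by $\F\bar G=\F\bar H/\varphi$. Then $\int(\Xi/\varphi)\F\bar H\,\dd\bar z$ is the average of $N$ time shifts of the centred variable
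\[
U_2\bar G(\bar\bU)-\int y_2\bar G(\bar\bU+\bar y)\mu(\dd\bar y).
\]
We have $|U_2|\leq W$. By the Cauchy--Schwarz inequality and Mecke's formula, the integral has second moment at most $C\,\E W|\bar G(\bar\bU)|^2$. For fixed $z^\circ$ define $G=G_{z^\circ}$ on $\R^k$ by $\F G=\F H/\varphi(\cdot,z^\circ)$. Then $|\bar G(\bar y)|\leq\int|\F H^\circ(z^\circ)||G_{z^\circ}(y)|\dd z^\circ$. So the $L^2$ norm of the linear term is at most
\begin{equation}\label{eq-linear}
CN^{-1/2}\int|\F H^\circ(z^\circ)|\,\|G_{z^\circ}\|_{L^2(\mathsf M)}\dd z^\circ.
\end{equation}
Since $\F H^\circ$ decays rapidly, we suppress $z^\circ$ and all factors $(1+|z^\circ|)^C$ from now on.

\textbf{Step 3: localization of $G$.} Fix $\chi_1\in C_c^\infty(\mathscr O)$ with $\chi_1H=H$ for all small $\eps$. We claim that
\begin{equation}\label{eq-G}
\|\chi_1G\|_{(2)}^2\leq C\eps^{k-3-2\beta},\qquad\|(1-\chi_1)G\|_{(2)}^2\lesssim\eps^{k-2-2\beta}.
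\end{equation}
The first bound follows from \eqref{eq-phi} and \eqref{eq-Hnorm}. For the second, the identity $\chi_1H=H$ gives
\[
\F[(1-\chi_1)G](z)=\int\F\chi_1(\zeta)\,\F H(z-\zeta)\Big[\frac1{\varphi(z)}-\frac1{\varphi(z-\zeta)}\Big]\dd\zeta .
\]
Write the bracket as the integral of $-\nabla\log\varphi/\varphi$ along the segment from $z-\zeta$ to $z$, where $\nabla\log\varphi=\int\psi_l'(\langle\bar z,\bar\bb(e)\rangle)\bb(e)\dd e$. By \eqref{eq-phi}, the rapid decay of $\F\chi_1$ and Minkowski's inequality, it suffices to show for each $j$ that
\[
|\bb(e)|^2\int(1+\eps|z|)^{2j}\big|\psi_l'(\langle z,\bb(e)\rangle+v)\F H(z)\big|^2\dd z\lesssim\eps^{k-2},
\]
uniformly in $e$ and $v\in\R$. The integral is comparable to the squared norm $\|\cdot\|^2_{(j)}$ of
\[
y\mapsto\int H(y+x\bb(e))\ee^{\ii vx}x\nu_l(x)\dd x.
\]
Let $\mathscr T$ be the $C\eps$-neighbourhood of the arc. On expanding the square, we see that the left-hand side is at most
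\[
C|\bb(e)|\,\|g_l\|_1\|g_l\|_\infty\,\eps^{-2}\iint1_{\mathscr T}(y)1_{\mathscr T}\big(y+x\bb(e)/|\bb(e)|\big)\dd y\,\dd x.
\]
By Lemma~\ref{lem-tube} this is $\lesssim\eps^{k-2}$, which proves \eqref{eq-G}.

\textbf{Step 4: conclusion.} As $k\leq3$, Sobolev's inequality on a cube of side $\eps$ reads $\sup_Q|f|^2\leq C\eps^{-k}\sum_{|i|\leq2}\eps^{2|i|}\int_Q|\partial^if|^2$. We tile $\R^k$ by such cubes and combine \eqref{eq-G} with Proposition~\ref{prop-cubes}:
\[
\|G\|_{L^2(\mathsf M)}^2\lesssim\eps^{-k}\big(\eps^2\varpi\cdot\eps^{k-3-2\beta}+\eps\varpi\cdot\eps^{k-2-2\beta}\big)=2\varpi\eps^{-1-2\beta}\leq2\eps^{-1-\beta^*}.
\]
Thus \eqref{eq-linear} is $\lesssim\eps^s$. The remainder \eqref{eq-remainder} is $O(\eps^{2s-1/2})$ if $k=2$ and $O(\eps^{2s-1/2-\beta})$ if $k=3$. Both are $O(\eps^s)$, and so is the bias in \eqref{eq-bias}.
\end{proof}

\section{A lower bound for the minimax risk}\label{sec-lower}
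Let
\[
\mathscr R_N=\inf_{\hat\nu}\sup_{\mathscr C}\|\hat\nu-\nu_1(x_0)\|_2,
\]
where the infimum is over all estimators based on $\Y(0),\Y(h),\ldots,\Y(Nh)$. Put $\varrho=r$ if
\begin{equation}\label{eq-small}
n(2r-r_1-r_2)\alpha\leq1,
\end{equation}
and $\varrho=r_1$ otherwise.

\subsection{Two driving processes}
Fix a rational $\eta\in(0,1/2)$ and an integer $M\geq(1+r\alpha)/\eta$. Choose $\phi_0\in C_c^\infty(-1,1)$ such that $\phi=\phi_0^{(M)}$ has $C^s$ norm at most one and $\phi(0)\neq0$. Let $\omega$ be a smooth probability density with compact support in $(x_0/2,2x_0)$ and $\omega(x_0)>0$. For $0\leq\vartheta\leq1$ put
\[
\omega_\vartheta=\omega+\vartheta\eps^s\phi_\eps,\qquad\phi_\eps(x)=\phi((x-x_0)/\eps).
\]
For small $\eps$ these are probability densities, uniformly bounded, and uniformly bounded below near $x_0$. Let $\Gamma_1,\ldots,\Gamma_m$ be independent gamma processes with L\'evy densities $a_l\ee^{-x}/x$, $x>0$. The process $\Lb^\vartheta$ is obtained by adding to $\Gamma_1$ an independent compound Poisson process with rate one and jump density $\omega_\vartheta$. We call the added jumps \emph{marked}. There is an $R_0$, independent of $\eta$, such that $\Lb^\vartheta\in\mathscr C$ for $R\geq R_0$.

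Take $J$ from Lemma~\ref{lem-sublevel}, ii), and for each component divide each interval into $J$ equal \emph{cells}. The mass $T_\cc$ that $\dd\Gamma_l$ gives to a cell $\cc$ has a gamma law with shape $a_l/J$. It is independent of the \emph{profile} of the cell, by which we mean the restriction of $\dd\Gamma_l/T_\cc$ to it \cite{Ferguson}. The cell contributes $T_\cc v_\cc$ to $(U_\xi)_\xi$, where $v_\cc$ is the average of $(b_\xi)_\xi$ under the profile.

\subsection{The information about a single jump}
Fix the profiles, and consider the cells of the intervals $-n,\ldots,n$. Let $T=(T_\cc)$, with joint density $\pi$. Let $t$ be uniform on interval $0$ and let $x$ have density $\omega_\vartheta$, all independent. Put
\[
V=x\,(b_\xi(t,1))_\xi+\sum_\cc T_\cc v_\cc .
\]
Only finitely many coordinates of $V$ are non-zero.

\begin{proposition}\label{prop-onejump}
Uniformly in $\vartheta$ and in the profiles,
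\[
\big\|\E[\phi_\eps(x)/\omega_\vartheta(x)\mid V]\big\|_2^2\lesssim\eps^{1+(1-\eta)^2\varrho\alpha}.
\]
\end{proposition}

\begin{proof}
By duality it suffices to bound the square of $\int f(V)\phi_\eps(x)\pi(T)\,\dd x\,\dd t\,\dd T$ for $f\in C_c^\infty$ with $\|f(V)\|_2\leq1$. In Step 1 we decompose this integral according to the sizes of the masses. In Step 2 we discard the terms in which the gamma noise hides $x$. Step 3 shows that the other configurations cannot be fully recognized from $V$, and Step 4 collects the exponents.

\textbf{Step 1.} Let $\lambda_0\in(\eps/2,\eps]$ be a power of two. For each $T_\cc$ take a smooth dyadic partition of unity indexed by $\lambda_\cc\in\{1,1/2,\ldots,\lambda_0\}$. The term $\lambda_\cc$ is supported in $[\lambda_\cc/2,2\lambda_\cc]$, except that the first extends to infinity and the last to zero.

Cover $[-1,0]$ by finitely many neighbourhoods $(t_*-\rho,t_*+\rho)$, $t_*\in[-1,0]$, given by Lemma~\ref{lem-chart} for the kernels $b_\xi(\cdot,1)$ active on interval $0$. We take $\rho\leq1/4$ and, for interior $t_*$, we take $2\rho$ smaller than the distance to the end points. Refine a subordinate partition of unity dyadically in $|t-t_*|$. This gives $O(|\log\eps|)$ terms, each supported on one side of some $t_*$ in a set $|t-t_*|\in[\tau/2,2\tau]$, $\tau\leq1$, and with $j$th derivative $O(\tau^{-j})$. There is also a remainder supported on a set of measure $O(\eps^{r\alpha})$. By the Cauchy--Schwarz inequality, its squared contribution is $O(\eps^{1+r\alpha})$.

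The product partition has $\lesssim1$ terms. We fix one of them, $\chi(t,T)$, with parameters $\tau$ and $(\lambda_\cc)$, and it suffices to bound the square of
\[
\mathscr A=\int f(V)\phi_\eps(x)\chi(t,T)\pi(T)\,\dd x\,\dd t\,\dd T.
\]
For each interval and component call $\eta J$ cells with the largest $\lambda_\cc$ \emph{high}, and the others \emph{low}. The shapes of the low cells of an interval add up to $\alpha'=(1-\eta)\alpha$. Let $\sigma_{jl}$ be the smallest $\lambda_\cc$ among the high cells of interval $j$ and component $l$. Put
\[
\sigma_j=\max_l\sigma_{jl},\qquad S_\xi=\max_{j\in I_\xi}\sigma_j .
\]
We need $S_\xi$ only for blocks meeting $\{-1,0,1\}$, and these lie in $\{-n,\ldots,n\}$.

By Lemma~\ref{lem-sublevel}, ii), there is a vector $u^\xi=(u^\xi_\cc)$ with $|u^\xi|\leq C$, supported on high cells with $\lambda_\cc\geq S_\xi$, such that $\sum_\cc u^\xi_\cc v_\cc$ is the $\xi$th coordinate vector. Moving $T$ in the direction $u^\xi$ thus changes $V_\xi$ and no other coordinate. If $S_\xi>\lambda_0$, the cells involved have $T_\cc\geq S_\xi/2$ on the support of $\chi$.

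Among the indices active on interval $0$, let $\xi_1,\xi_2$ have the two smallest values of $S_\xi$, and denote these values by $S_1\leq S_2$.

\textbf{Step 2.} Suppose that $S_1\geq\eps^{1-\eta}$ or $\tau^nS_2\geq\eps^{1-\eta}$. Put $w=0$ in the first case and $w=-b_{\xi_1}(t)/(xb'_{\xi_1}(t))$ otherwise, where $b_\xi(t)=b_\xi(t,1)$. The vector field
\[
\mathscr V=\partial_x+w\,\partial_t-\sum_{\xi:\,0\in I_\xi}\big(b_\xi(t)+xw\,b_\xi'(t)\big)\langle u^\xi,\nabla_T\rangle
\]
annihilates $V$, and $\phi_\eps=\eps^M\mathscr V^M[\phi_0((x-x_0)/\eps)]$. In the second case the term $\xi=\xi_1$ vanishes. So in both cases only masses that stay away from zero on the support of $\chi$ are differentiated, and integration by parts produces no boundary terms. With $\mathscr V^*$ the formal adjoint,
\[
\mathscr A=\eps^M\int f(V)\,\phi_0\Big(\frac{x-x_0}\eps\Big)(\mathscr V^*)^M(\chi\pi)\,\dd x\,\dd t\,\dd T.
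\]
In the first case each derivative in $T$ costs a factor $C/S_1$. In the second case the coefficients of $\mathscr V$ are $O(\tau^{1-n})$ by Lemma~\ref{lem-chart}, i), and a derivative in $x$, $t$ or $T$ costs $C$, $C/\tau$ or $C/S_2$, respectively. Each application of $\mathscr V^*$ then costs at most $C/(\tau^nS_2)$. In both cases $|(\mathscr V^*)^M(\chi\pi)|\leq C\eps^{-(1-\eta)M}\pi$, so that $|\mathscr A|\leq C\eps^{\eta M}$. This is small enough, and we may assume from now on that
\begin{equation}\label{eq-quiet}
S_1\leq\eps^{1-\eta},\qquad S_2\leq\eps^{1-\eta}\tau^{-n}.
\end{equation}

\textbf{Step 3.} Let $E=\{\chi\neq0,\ |x-x_0|<\eps\}$. The low cells of an interval with $\sigma_j<1$ have $T_\cc\leq2\sigma_j$ on $E$. Therefore
\begin{equation}\label{eq-CS}
\mathscr A^2\leq C\,\Pb(E)\,\E[f(V)^2;E],\qquad\Pb(E)\leq C\eps\tau\prod_j\sigma_j^{\alpha'}.
\end{equation}
Since $\prod_j\sigma_j\leq S_1^{r_1}$, this proves the proposition if $\varrho=r_1$. We now assume \eqref{eq-small}.

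Let $\mathscr J$ consist of the first $r-r_2$ entries of the list $0,1,-1$; see Lemma~\ref{lem-blocks}, ii). For $|j|\leq1$ define
\[
\Lambda_j=\min\big\{S_\xi:\xi\neq\xi_1,\xi_2,\ I_\xi\cap\{0,j\}\neq\emptyset\big\},\qquad\theta_j=\max\{1,c_0\tau^n\Lambda_j/\sigma_j\},
\]
where $\min\emptyset=1$ and $c_0>0$ is a small constant. Note that $\Lambda_j\leq\Lambda_0$. We claim that
\begin{equation}\label{eq-hidden}
\E[f(V)^2;E]\leq C\prod_{j\in\mathscr J}\theta_j^{-\alpha'}.
\end{equation}
To prove this, we transform each point $(x,t,T)\in E$ in three stages.
\begin{enumerate}[a)]
\item For $j\in\mathscr J$, multiply the masses of the low cells of interval $j$ by $\theta_j$. If $\theta_j>1$, the new masses are at most $2c_0\tau^n\Lambda_j$. By the form of the gamma density, the product of density and Jacobian gains a factor of at least $c\prod_{j\in\mathscr J}\theta_j^{\alpha'}$.
\item Stage a) changes $(V_{\xi_1},V_{\xi_2})$ by at most $Cc_0\tau^n\Lambda_0$. Restore these two coordinates by moving $(x,t)$. By Lemma~\ref{lem-chart}, ii), this is an injective move of size at most $Cc_0\Lambda_0$ whose Jacobian is bounded below. For small $c_0$ it keeps $t$ in interval $0$ and $x$ in the region where $\omega_\vartheta\geq c$.
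\item By the definition of $\Lambda_j$, every other coordinate $V_\xi$ has now changed by at most $Cc_0S_\xi$. It has changed at all only if $S_\xi\geq\Lambda_j>\sigma_j\geq\lambda_0$ for some $j\in\mathscr J$. Restore it by translating $T$ along $u^\xi$. The translation does not depend on the high masses. For small $c_0$ it moves each of them by at most $\min\{1,T_\cc/2\}$, so it changes the density by a bounded factor.
\end{enumerate}
The composite map preserves $V$. It is triangular with respect to the three groups of variables (low masses, the pair $(x,t)$, high masses), and hence injective. It multiplies the measure of every subset of $E$ by at least $c\prod_{j\in\mathscr J}\theta_j^{\alpha'}$. Since $\E f(V)^2\leq1$, a change of variables gives \eqref{eq-hidden}.

\textbf{Step 4.} For $0<\lambda<1$ put
\[
\mathscr Q_\lambda=\{j:\sigma_j\leq\lambda\},\qquad\mathscr H_\lambda=\{j\in\mathscr J:\sigma_j\leq\lambda<\Lambda_j\}.
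\]
The set $\mathscr Q_\lambda$ contains every block with $S_\xi\leq\lambda$. So $|\mathscr Q_\lambda|\geq r_1$ for $\lambda\geq S_1$. We claim that
\begin{equation}\label{eq-count}
|\mathscr Q_\lambda|+|\mathscr H_\lambda|\geq r,\qquad S_2\leq\lambda<1.
\end{equation}
If $\lambda\geq\Lambda_0$, then $\mathscr Q_\lambda$ contains the blocks of three indices active on interval $0$, so $|\mathscr Q_\lambda|\geq r_3\geq r$. If $\lambda<\Lambda_0$, then $|\mathscr Q_\lambda|\geq r_2$, and $0\in\mathscr H_\lambda$ unless $r=r_2$. This proves \eqref{eq-count} when $r\leq r_2+1$.

In the remaining case of Lemma~\ref{lem-blocks}, ii), a block of length other than two has length at least $r$. So we may assume that the blocks of $\xi_1,\xi_2$ are $\{-1,0\}$ and $\{0,1\}$, and that $\lambda<\Lambda_0$. Let $j=\pm1$ belong to $\mathscr J$. Either $j\in\mathscr H_\lambda$, or $\mathscr Q_\lambda$ contains a block that includes $j$ but not $0$, in which case $2j\in\mathscr Q_\lambda$. Thus each element of $\mathscr J$ adds one to the count $r_2=3$, and \eqref{eq-count} follows.

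Since $\theta_j\geq c_0\tau^n\max\{1,\Lambda_j/\sigma_j\}$, we obtain
\[
\prod_j\sigma_j\prod_{j\in\mathscr J}\theta_j^{-1}\leq C\tau^{-n(r-r_2)}\exp\Big(-\int_0^1\big(|\mathscr Q_\lambda|+|\mathscr H_\lambda|\big)\frac{\dd\lambda}\lambda\Big)\leq C\tau^{-n(r-r_2)}S_1^{r_1}S_2^{r-r_1}.
\]
Together with \eqref{eq-quiet}, \eqref{eq-CS} and \eqref{eq-hidden} this gives
\[
\mathscr A^2\leq C\eps^{1+(1-\eta)r\alpha'}\tau^{1-n(2r-r_1-r_2)\alpha'}.
\]
The exponent of $\tau$ is non-negative by \eqref{eq-small}, which completes the proof.
\end{proof}

\subsection{From a single jump to the whole sample}
\begin{theorem}\label{thm-lower}
For $s>0$ and $R\geq R_0$ we have $\mathscr R_N\geq N^{-\gamma(\varrho\alpha)-o(1)}$.
\end{theorem}

\begin{proof}
Let $P_\vartheta$ be the law of the sample when the marked jumps have density $\omega_\vartheta$ after time zero and $\omega_0$ before. We generate the marked jumps of each interval as a Poisson number of independent pairs $(t,x)$. For an event $B$ determined by the sample,
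\[
\frac{\dd}{\dd\vartheta}P_\vartheta(B)=\eps^s\,\E\Big[1_B\sum\frac{\phi_\eps(x)}{\omega_\vartheta(x)}\Big],
\]
where the sum extends over the marked jumps in $(0,N]$.

Consider a marked jump in interval $j$, and the window of intervals $j-n,\ldots,j+n$. Condition on the numbers of marked jumps in these intervals, on all other marked jumps in the window, on the profiles in the window, and on the contribution of the window to $(U_\xi)_\xi$. By Lemma~\ref{lem-filter}, iii), the sample is a function of these variables and of the independent noise outside the window. So we may replace the summand of this jump by its conditional expectation, which is a copy of the one in Proposition~\ref{prop-onejump}.

Let $\zeta_j$ be the sum of these conditional expectations over the marked jumps of interval $j$. It is centred because $\int\phi=0$, and it depends only on the noise in its window. The Poisson number of terms has a finite second moment, so $\|\zeta_j\|_2^2\lesssim\eps^{1+(1-\eta)^2\varrho\alpha}$. As the $\zeta_j$ are $2n$-dependent,
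\[
\|P_1-P_0\|_{\mathrm{TV}}^2\leq\eps^{2s}\sup_\vartheta\Big\|\sum_{j=1}^N\zeta_j\Big\|_2^2\lesssim N\eps^{2s+1+(1-\eta)^2\varrho\alpha}.
\]
This tends to zero for $\eps=N^{-1/(2s+1+(1-\eta)^3\varrho\alpha)}$.

The law $P_0$ is the stationary law under $\Lb^0$. The distance from $P_1$ to the stationary law under $\Lb^1$ is at most the distance between the two stationary laws of $\X(0)$. Write $\X(0)=\X^\Gamma+\X^\vartheta$, the independent contributions of the gamma processes and of the marked jumps. The vector $\X^\Gamma$ has a Lebesgue density, because, given the profiles, the contribution of interval $0$ is a surjective linear image of the cell masses. Since $\|\omega_1-\omega_0\|_1\to0$, the marked jumps can be coupled so that $\E|\X^1-\X^0|\to0$. By the continuity of translations in $L^1$, the total variation distance between the two laws of $\X(0)$ tends to zero.

The two stationary sample laws therefore merge in total variation, while the values of $\nu_1(x_0)$ differ by $|\phi(0)|\eps^s$. Le Cam's two-point argument \cite[Chapter 2]{Tsybakov} gives $\mathscr R_N\geq c\eps^s$ for large $N$. Since $\eta$ can be taken arbitrarily small, the theorem follows.
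\end{proof}

\section{The minimax exponent}\label{sec-main}
We return to the original unit of time and state the main result.

\begin{theorem}\label{thm-main}
Let $\Y$ be given by \eqref{eq-ssm} with known coefficients and $n\geq2$, and let Assumptions~\ref{A1} and~\ref{A2} hold for the fixed sampling interval $h$. Let $s\geq3/2$, let $R$ be sufficiently large, and let $r_1,r_2,r,\alpha$ be as in Definition~\ref{def-r}. Then, as $N\to\infty$:
\begin{enumerate}[i)]
\item $N^{-\gamma(r_1\alpha)-o(1)}\leq\mathscr R_N\leq N^{-\gamma(2r_2\alpha)+o(1)}$.
\item If $\alpha\max\{r,\,n(2r-r_1-r_2)\}\leq1$, then
\[
\mathscr R_N=N^{-\frac{s}{2s+1+r\alpha}+o(1)}.
\]
The exponent is attained by the estimator \eqref{eq-estimator}, with $k=2$ if $r=2r_2$ and $k=3$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are Theorem~\ref{thm-lower}. The upper bound in i) is Theorem~\ref{thm-upper} with $k=2$, which also covers ii) if $r=2r_2$. Otherwise $r=r_3$ and $r_3\alpha\leq1$, so Theorem~\ref{thm-upper} applies with $k=3$.
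\end{proof}

\begin{corollary}\label{cor-carma}
Let $\Y$ be the CARMA$(p,q)$ process \eqref{eq-formal} with $pd\geq2$. Suppose that Assumption~\ref{A1} holds and that no $B_l$, $l\neq1$, is parallel to $B_1$. There is an $h_0>0$, depending only on the coefficients, such that for $s\geq3/2$, $h\leq\min\{h_0,1/(7pa)\}$ and sufficiently large $R$, the minimax risk is given by \eqref{eq-rate}.
\end{corollary}

\begin{proof}
In companion form, the rows of $\Cm,\Cm\A,\ldots,\Cm\A^{p-1}$ form a basis of $\R^n$. Since $(F-I_n)/h\to\A$, the same holds for $\Cm,\Cm F,\ldots,\Cm F^{p-1}$ if $h$ is small. Then $(\Cm,F)$ is observable and all $\kappa_i$ equal $p$. The second part of Assumption~\ref{A2} holds for small $h$ because neither $\A B_1$ nor any $B_l$, $l\neq1$, is parallel to $B_1$. Definition~\ref{def-r} now gives the following values.
\[
\begin{array}{l|ccc|c}
&r_1&r_2&r&\max\{r,n(2r-r_1-r_2)\}\\\hline
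d=1,\ p=2&2&3&6&14\\
d=1,\ p\geq3&p&p+1&p+2&3p\\
d=2&p&p&p+1&4p\\
d\geq3&p&p&p&p
\end{array}
\]
The last column never exceeds $7p$.
\end{proof}

For $d=m=1$ the spanning condition in Assumption~\ref{A1} says that the autoregressive and moving average polynomials have no common zero. In general, the spanning and non-parallelism conditions fail only on a proper algebraic set of coefficients.

For comparison we record the exponent for direct observation of the noise. It is the familiar deconvolution exponent \cite{NR,CGC,Kappus}, and we include a proof only to have it for the class $\mathscr C$.

\begin{proposition}\label{prop-direct}
Let $s\geq3/2$, $\Delta>0$, and let $R$ be sufficiently large. If $\Lb(\Delta),\ldots,\Lb(N\Delta)$ are observed, the minimax risk over $\mathscr C$ is $N^{-\gamma(2a_1\Delta)+o(1)}$.
\end{proposition}

\begin{proof}
Only the first component matters. For the upper bound use \eqref{eq-estimator} in dimension one, with the increment in place of both $\bar\bU$ and $U_2$, and with $\bar H(y)=\eps^{-1}K((y-x_0)/\eps)$. Now $\|\bar H\|_{(j)}^2\leq C/\eps$, \eqref{eq-phi} holds with $\beta=a_1\Delta$, and Mecke's formula gives $\mathsf M(Q)\lesssim\eps$ for all intervals $Q$ of length $\eps$. Steps 1, 2 and 4 in the proof of Theorem~\ref{thm-upper} apply without localization. They show that both the remainder and the variance are $\lesssim\eps^{-1-2a_1\Delta}/N$, and we take $\eps=N^{-1/(2s+1+2a_1\Delta)}$.

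For the lower bound, the proof of Theorem~\ref{thm-lower} reduces the problem to $V=x+T$, with $T$ gamma distributed with shape $a_1\Delta$. Split the range of $T$ smoothly at $\eps^{1-\eta}$. The upper part is negligible, by integration by parts along $\partial_x-\partial_T$. The density of $V$ is bounded below near $x_0$. So for $T\leq2\eps^{1-\eta}$ and $\|f(V)\|_2\leq1$ we have $\int|f(x+T)\phi_\eps(x)|\dd x\leq C\eps^{1/2}$, and this range of $T$ has probability $O(\eps^{(1-\eta)a_1\Delta})$. The bound of Proposition~\ref{prop-onejump} thus holds with exponent $1+2(1-\eta)a_1\Delta$, and we conclude as before.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm-main}, ii), the samples of $\Y$ give a strictly better exponent than the true unit increments of $\Lb$ exactly when $rah<2a_1$. If $m=1$, $p=1$ and $d\geq3$, then $r=1$, and they give a strictly better exponent than the increments of $\Lb$ over the same grid.

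The polynomials in the simulation study of \cite[Section 7]{BS} share the factor $z+1$, so that process has minimal order $(2,0)$. Its gamma noise has $a=1$. For these coefficients and $h\leq1/14$ the minimax exponent is $s/(2s+1+6h)$, whereas the true unit increments give $s/(2s+3)$.
\end{remark}

\appendix
\section{Auxiliary results}
\subsection{Exponential polynomials}
\begin{lemma}\label{lem-sublevel}
Let $\|f\|$ denote the supremum norm on $[0,1]$.
\begin{enumerate}[i)]
\item For $0\neq f\in\mathscr E$ and $u>0$, the set $\{t\in[0,1]:|f(t)|\leq u\|f\|\}$ has measure at most $Cu^{1/n}$.
\item For rational $\eta\in(0,1)$ there are $\delta_0>0$ and an integer $J$, with $\eta J$ an integer, that have the following property. For any $\eta J$ cells of one interval and one component, and for any profiles, the matrix whose columns are the $n$ active coordinates of the vectors $v_\cc$ has a right inverse of norm at most $1/\delta_0$.
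\end{enumerate}
\end{lemma}

\begin{proof}
By the differential equation, $\max_{j<n}|f^{(j)}(t)|\geq c\|f\|$ and $\max_{j\leq n}|f^{(j)}(t)|\leq C\|f\|$ on $[0,1]$. So $[0,1]$ splits into boundedly many intervals, on each of which one derivative of order $j<n$ is at least $c\|f\|$ in absolute value. If $|f^{(j)}|\geq1$ on an interval and $j\geq1$, then $\{|f|\leq u\}$ has measure at most $C_ju^{1/j}$ there \cite[Section 2]{CCW}. The case $j=0$ is trivial, and i) follows.

For ii), consider the combinations $f=\sum_\xi w_\xi b_\xi(\cdot,l)$ of the active kernels with $|w|=1$. By i), choose $\delta_0$ such that $\{|f|\leq2\delta_0\}$ always has measure less than $\eta$. Then choose $J$ such that every such $f$ oscillates by less than $\delta_0$ on each cell. Since $\langle w,v_\cc\rangle$ is an average of $f$ over $\cc$, fewer than $\eta J$ cells satisfy $|\langle w,v_\cc\rangle|\leq\delta_0$. So the transpose of the matrix maps each unit vector to a vector of norm at least $\delta_0$.
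\end{proof}

\begin{lemma}\label{lem-chart}
Let $f_1,\ldots,f_n$ be a basis of $\mathscr E$ and let $t_*\in\R$. For all sufficiently small $\rho>0$, the following hold on each of the two sets $\mathscr I=\{0<\pm(t-t_*)<2\rho\}$, with $\tau=|t-t_*|$.
\begin{enumerate}[i)]
\item $|(f_i/f_i')^{(j)}(t)|\leq C_j\tau^{1-n-j}$ for all $i$ and $j\geq0$.
\item For $i\neq i'$ the map $\Phi(x,t)=x(f_i(t),f_{i'}(t))$ is injective on $(0,\infty)\times\mathscr I$. Let $x\in[x_0/2,2x_0]$, $\tau\leq\rho$ and $|w|\leq\theta\tau^n$ with $\theta\leq c$. Then $\Phi(x',t')=\Phi(x,t)+w$ has a solution in $(0,\infty)\times\mathscr I$ with $|x'-x|\leq C\theta$ and $|t'-t|\leq C\theta\tau$, and the Jacobians of $\Phi$ at the two points are comparable.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $f_i'$ is a non-zero element of $\mathscr E$. So $f_i/f_i'$ is meromorphic, with a pole of order at most $n-1$ at $t_*$, which gives i).

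For ii), after an invertible linear change of coordinates in $\R^2$ we may assume that $f_i,f_{i'}$ vanish at $t_*$ to orders $0\leq j<j'\leq n-1$. The map
\[
(\log x,\log\tau)\mapsto\big(\log|xf_i(t)|,\log|xf_{i'}(t)|\big)
\]
is defined on a half-plane and has derivative $\left(\begin{smallmatrix}1&j\\1&j'\end{smallmatrix}\right)+O(\rho)$. For small $\rho$ it is therefore bi-Lipschitz, and the image of a disc contains a disc of proportional radius around the image of the centre. Adding $w$ to $\Phi$ preserves the signs and changes the two logarithms by $O(\theta)$. This gives the solution and the bounds. Finally, the Jacobian of $\Phi$ is comparable to $x\tau^{j+j'-1}$ in absolute value.
\end{proof}

\subsection{Tubes around a curved arc}
\begin{lemma}\label{lem-tube}
Let $y(t)$ be a smooth curve in $\R^k$ with $y'(t_0),y''(t_0)$ linearly independent. Let $\mathscr T$ be the $\eps$-neighbourhood of a sufficiently short arc around $y(t_0)$. Then, uniformly over unit vectors $v$,
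\[
\iint1_{\mathscr T}(z)1_{\mathscr T}(z+xv)\,\dd z\,\dd x\leq C\eps^k|\log\eps|.
\]
\end{lemma}

\begin{proof}
We have $1_{\mathscr T}(z)\leq C\eps^{-1}\int1_{\{|z-y(t)|\leq2\eps\}}\dd t$. So the integral is at most $C\eps^{k-1}$ times the area of the set of $(t,u)$ for which $y(t+u)-y(t)$ is within $4\eps$ of $\R v$. Fix $u\neq0$ and put $q(t)=(y(t+u)-y(t))/u$. On a short arc, $q$ and $q'$ are close to $y'(t_0)$ and $y''(t_0)$, so $|q(t)\wedge q(t')|\geq c|t-t'|$. If both $(t,u)$ and $(t',u)$ belong to the set, then $|q(t)\wedge q(t')|\leq C\eps/|u|$. The section at $u$ thus has measure at most $C\min\{1,\eps/|u|\}$, and integration over $u$ completes the proof.
\end{proof}

\end{document}
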